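\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ko}{\mathring{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{A Functional Limit Theorem for Stochastic Gradient Descent\\ at a Non-Differentiable Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

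\begin{abstract}
Flamand and Brunel proved that the rescaled trajectory of stochastic gradient descent converges to a Gaussian diffusion when the convex objective is twice continuously differentiable near its minimizer. We extend their theorem to objectives that need not be differentiable at the minimizer, assuming neither an active manifold nor strict complementarity. The limit is a diffusion reflected in a cone. Its drift is an average over the remaining directions, which fluctuate on smaller and faster scales. This drift can depend on the law of the noise beyond its covariance. The theorem applies to maxima of smooth functions and to a geometric median located at an atom of critical mass, where we obtain an explicit process of Bessel type.
\end{abstract}

\section{Introduction}

\subsection{Framework}

Consider an objective $\Phi(\theta)=\E[\phi(X,\theta)]$, $\theta\in\R^d$, where $X$ is a random variable and the loss $\phi(X,\theta)$ is integrable and convex in $\theta$. Let $g(X,\theta)$ be a jointly measurable choice of subgradient of $\phi(X,\cdot)$ at $\theta$, so that $G(\theta)=\E[g(X,\theta)]$ belongs to $\partial\Phi(\theta)$. Given independent copies $X_1,X_2,\ldots$ of $X$, a deterministic $\theta_0$ and $\delta>0$, stochastic gradient descent (SGD) is the recursion
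\begin{equation}\label{eq:sgd}
\theta_k=\theta_{k-1}-\frac{\delta}{k}\,g(X_k,\theta_{k-1}),\qquad k\ge1.
\end{equation}
We suppose that $\Phi$ has a minimizer $\theta^*$, and normalize so that $\theta^*=0$ and $\Phi(0)=0$. The rescaled trajectory is the piecewise linear process $(Y^n_t)_{t\ge0}$ with
\[
Y^n_{k/n}=\frac{k}{\sqrt n}\,\theta_k,\qquad k\ge0.
\]

Flamand and Brunel \cite[Theorem 3]{FB} assume that $\Phi$ is $\mathcal C^2$ near $0$, that $H=\nabla^2\Phi(0)$ has smallest eigenvalue $\lambda_1>0$, and that $\delta>1/\lambda_1$. Under growth and moment conditions, they show that $Y^n$ converges in distribution in $\mathcal C^0((0,\infty),\R^d)$ to the solution of
\begin{equation}\label{eq:FB}
\dd Y_t=t^{-1}(I_d-\delta H)Y_t\,\dd t+\delta\,\dd B_t
\end{equation}
issued from $0$, where $B$ is a Brownian motion with the covariance of $g(X,0)$. Their loss may be non-smooth, but its kinks must disappear in expectation. This fails for the Lasso at a sparse solution, and for a median located at an atom of the data. We study what replaces \eqref{eq:FB} when $\Phi$ itself has a kink at its minimizer.

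\subsection{Contributions}

We replace the Hessian by a convex function $F$, the limit of $\Phi$ under a magnification whose rate depends on the direction. Some directions have scale $n^{-1/2}$, some have scale $n^{-1}$, and there may be finitely many scales in between. Only the first group is visible in $Y^n$, but the others act on it. Theorem~\ref{thm:main} identifies the limit of $Y^n$ as
\begin{equation}\label{eq:sde}
\dd Y_t=\Big(\frac{Y_t}{t}-\frac{\delta}{\sqrt t}\,b\Big(\frac{Y_t}{\sqrt t}\Big)\Big)\dd t+\delta\,\dd B_t-\dd L_t .
\end{equation}
Here $L$ is a normal reflection that keeps $Y$ in a convex cone, and $b$ is the mean of the gradient of $F$ when the faster variables are in equilibrium. The consequences include the following.
\begin{itemize}
\item For a maximum of finitely many smooth functions, with non-degenerate noise, $Y^n$ converges under quadratic growth, with no condition on the active gradients or on the multipliers (Corollary~\ref{cor:max}).
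\item For a geometric median at an atom of critical mass, $n\|\theta_n\|^2$ converges to a multiple of a $\chi^2$ law with an explicit, generally fractional, number of degrees of freedom (Corollary~\ref{cor:median}).
\item There is no invariance principle at a kink. Two noises with the same covariance can give different limits, even when the empirical risk minimizer is asymptotically normal (Proposition~\ref{prop:example}).
\item In the smooth case we recover \cite[Theorem 3]{FB} under weaker assumptions, for all $\delta>1/(2\lambda_1)$ and up to time $0$ (Corollary~\ref{cor:smooth}). This case is close to the classical results recalled below.
\end{itemize}

\subsection{Related work}

Asymptotic normality of \eqref{eq:sgd} for a differentiable mean field, with the threshold $1/(2\lambda_1)$, goes back to \cite{Chung,Sacks,Fabian}. Functional versions appear in \cite{Walk,Berger} and \cite[Chapter 10]{KY}, and \cite{CCZ} treats the averaged algorithm for the geometric median. These works, like \cite{FB}, linearize the mean field at its zero.

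Non-Gaussian limits caused by a non-linear local drift were found in dimension one by \cite{Kersting}; see also \cite{KP}. For constant step-sizes, \cite{ZHCX} studies non-smooth contractions and \cite{ZMM} studies flat minima. The latter allows unequal scales when the objective is separable, so that the scales do not interact. Reflected limits for algorithms with explicit constraints are obtained in \cite{BK}. Our algorithm has no projection step, and the reflection is produced by the kink.

Two results on discontinuous mean fields are closest to ours. In \cite{NY}, the limit of the normalized iterates is described by a stochastic differential inclusion, which need not determine its law. In \cite{DDJ}, following \cite{DR}, averaged iterates are shown to be asymptotically normal when the solution lies on a smooth active manifold; for nonlinear programs this corresponds to independent active gradients and strict complementarity. The transverse fluctuations then have no effect on the limit. We are not aware of an earlier theorem that identifies the limit of SGD when they do.

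Several of our tools are borrowed. Averaging through occupation measures follows \cite{Kurtz}. The splitting of $\R^d$ refines the $\mathcal{UV}$-decomposition of \cite{LOS}. The fact that strongly confined fluctuations can induce a drift is familiar for smooth diffusions \cite{Katz}. Uniqueness for \eqref{eq:sde} rests on the multivalued Skorokhod problem \cite{Cepa} and on coupling by change of measure \cite{ATW}. Theorem~\ref{thm:rate} adapts the localization argument of \cite{FB}.

\section{Main results}

We begin with the assumptions. Throughout, $\F_k=\sigma(X_1,\ldots,X_k)$, $g_k=g(X_k,\theta_{k-1})$ and $G_k=G(\theta_{k-1})$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{assumption}\label{as:growth}
There is $c_0$ such that $\E\|g(X,\theta)\|^2\le c_0(1+\|\theta\|^2)$ for all $\theta\in\R^d$.
\end{assumption}

This follows from Assumptions 3 and 4 of \cite{FB}. By convexity it yields a square integrable $\bar g=\bar g(X)$ with $\|g(X,\theta)\|\le\bar g$ for all $\|\theta\|\le1$ (Lemma~\ref{lem:convex}), so no envelope condition is needed. We set $\bar g_k=\bar g(X_k)$ and $\eta=\frac\delta2\E[\bar g^2]$.

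To describe $\Phi$ near $0$, fix an orthogonal decomposition and exponents
\[
\R^d=U\oplus E_1\oplus\cdots\oplus E_J\oplus V,\qquad \tfrac12=\alpha_0<\alpha_1<\cdots<\alpha_J<1,
\]
where $U\neq\{0\}$, while $J=0$ and $V=\{0\}$ are allowed. Let $W=U^\perp$. Write $P_U=P_0$, $P_j$, $P_V$, $P_W$ for the orthogonal projections on $U$, $E_j$, $V$, $W$, and $\Pi=I_d-P_V$. Set
\[
D=\sum_{j=0}^J\alpha_jP_j+P_V,\qquad F_r(x)=r\,\Phi(r^{-D}x),\quad r\ge1.
\]

\begin{assumption}\label{as:F}
There are a lower semicontinuous convex function $F:\R^d\to[0,\infty]$ with $\{F=0\}=\{0\}$, and a closed convex cone $K\subseteq U$ with non-empty interior $\Ko$ in $U$, such that the interior of $\{F<\infty\}$ is $O=\Ko+W$ and $F_r(x)\to F(x)$ as $r\to\infty$ whenever $P_Ux\notin K\setminus\Ko$.
\end{assumption}

In \cite{FB}, $K=U=\R^d$ and $F(x)=\frac12\ip{x}{Hx}$. In general, Lemma~\ref{lem:convex} shows that $\Phi(\theta)\ge c\|\theta\|^2$ near $0$. Hence $0$ is the only minimizer, and
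\[
\kappa=\liminf_{\theta\to0}\frac{\ip{G(\theta)}{\theta}}{\|\theta\|^2}
\]
is positive. \emph{From now on we take $\delta>1/(2\kappa)$.}

The map $g(X,\cdot)$ may be discontinuous at $0$, so $g(X,0)$ cannot be used to define the limiting noise. The next lemma, proved in the appendix, provides a substitute.

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{as:growth} and \ref{as:F}, there is a centered, square integrable $\xi=\xi(X)\in V^\perp$ such that $\Pi g(X,\vartheta_n)\to\xi$ in $L^2$ whenever $\vartheta_n\to0$ and $P_UG(\vartheta_n)\to0$.
\end{lemma}

Let $\Gamma_j$ be the covariance of $P_j\xi$, viewed as an operator on the range of $P_j$.

\begin{assumption}\label{as:noise}
The operators $\Gamma_0,\ldots,\Gamma_J$ are positive definite, and at least one of the following holds.
\begin{itemize}
\item[(a)] On $O$, $F(x)=F^0(\Pi x)+\sigma(P_Vx-\nu(\Pi x))$ for some function $\sigma$ on $V$ and some locally Lipschitz maps $F^0$ and $\nu$.
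\item[(b)] As $\theta\to0$, $P_V(g(X,\theta)-G(\theta))$ converges in distribution to a random vector $\zeta$. It has a density on $V$ that is positive on a centered ball of radius larger than $\ell=\max\{\|s\|:s\in\partial\Phi(0)\}$.
\end{itemize}
\end{assumption}

Condition (a) says that the kink has the same profile everywhere. It is automatic when $V=\{0\}$, and it allows discrete data. Condition (b) places no restriction on $F$. It holds for a differentiable loss plus a deterministic convex penalty if the gradient of the loss at $0$ has a positive density.

We first control the size of the iterates. For $l\ge1$, let
\[
M_l=l\,\sup_{k\ge l}\|\theta_k\|^2+l\sum_{k>l}\frac1k\ip{G_k}{\theta_{k-1}}.
\]
All terms are non-negative, since $\ip{G(\theta)}{\theta}\ge\Phi(\theta)$.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:growth} and \ref{as:F}, $\theta_n\to0$ almost surely. For each $\eps>0$ there are $N$, $C$ and an event $\Omega'$ of probability at least $1-\eps$ such that $\PP(\Omega'\cap\{M_l>R\})\le C/R$ for all $l\ge N$ and $R>0$.
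\end{theorem}

\begin{proof}
Expanding the square in \eqref{eq:sgd} gives
\begin{equation}\label{eq:basic}
\E[\|\theta_k\|^2|\F_{k-1}]\le\|\theta_{k-1}\|^2-\frac{2\delta}{k}\ip{G_k}{\theta_{k-1}}+\frac{c_0\delta^2}{k^2}(1+\|\theta_{k-1}\|^2).
\end{equation}
By the Robbins--Siegmund theorem \cite{RS}, almost surely $\|\theta_k\|$ converges and $\sum_k\Phi(\theta_{k-1})/k<\infty$. Thus $\liminf\Phi(\theta_k)=0$, which forces $\theta_k\to0$.

Choose $\kappa'\in(1/(2\delta),\kappa)$ and $\rho\in(0,1]$ with $\ip{G(\theta)}{\theta}\ge\kappa'\|\theta\|^2$ for $\|\theta\|\le\rho$. Let $\Omega_k\in\F_{k-1}$ be the event that $\|\theta_j\|\le\rho$ for $N\le j<k$. Take $N\ge2\delta\kappa'$ so large that $\Omega'=\bigcap_k\Omega_k$ has probability at least $1-\eps$. By \eqref{eq:basic}, the finite numbers $m_k=\E[\|\theta_k\|^2\one_{\Omega_k}]$ satisfy $m_k\le(1-2\delta\kappa'/k)m_{k-1}+2c_0\delta^2/k^2$ for $k>N$. Since $2\delta\kappa'>1$, induction gives $m_k\le C/k$. Again by \eqref{eq:basic}, for $l\ge N$,
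\[
\one_{\Omega_k}\Big(\|\theta_k\|^2+2\delta\sum_{j=l+1}^k\frac1j\ip{G_j}{\theta_{j-1}}\Big)+\frac{2c_0\delta^2}{k},\qquad k\ge l,
\]
is a non-negative supermartingale with initial mean at most $C/l$. The maximal inequality concludes.
\end{proof}

The next result, whose proof is in the appendix, shows that the rescaled trajectory is asymptotically confined to $K$.

\begin{theorem}\label{thm:tight}
Under Assumptions~\ref{as:growth} and \ref{as:F}, $(Y^n)$ is tight in $\mathcal C^0([0,\infty),\R^d)$ for uniform convergence on compact sets. Every limit point $Y$ takes values in $K$, and the family $(Y_t/\sqrt t)_{t>0}$ is tight.
\end{theorem}

We now construct the drift. Fix $u\in\Ko$, and consider a random pair $(x,p)$ in $\R^d\times\R^d$ with $P_Ux=u$. Write
\[
x=u+y+v,\qquad v=P_Vx,\qquad y_j=P_jx,\qquad y^j=y_1+\cdots+y_j,\qquad y=y^J .
\]
We call the law of $(x,p)$ an \emph{equilibrium at $u$} if the following conditions hold, where $\nabla_j$ is the gradient along $E_j$.
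\begin{itemize}
\item[(E0)] $p\in\partial F(x)$ almost surely, and $\E\|p\|<\infty$.
\item[(E1)] $\E\big[\frac\delta2\Tr(\Gamma_j\nabla_j^2h(y^j))-\ip{p}{\nabla_jh(y^j)}\big]=0$ for $1\le j\le J$ and $h\in\mathcal C_c^\infty(E_1\oplus\cdots\oplus E_j)$.
\item[(E2)] $\E[P_Vp\,|\,y]=0$ and $\E[\ip pv\,|\,y]\le\eta$.
\item[(E3)] If Assumption~\ref{as:noise}(b) holds, then $(y,v-\delta(P_Vp+\zeta))$ has the law of $(y,v)$, where $\zeta$ is independent of $(x,p)$.
\end{itemize}
The second expectation in (E2) is well defined because $\ip pv\ge-F(u+y)$. Condition (E3) says that $v$ is stationary for SGD on $F(u+y+\cdot)$ with constant step $\delta$. Condition (E1) says that $y_j$ is stationary for a diffusion in which the slower variables are frozen and the faster ones are averaged.

\begin{proposition}\label{prop:b}
Under Assumptions~\ref{as:growth}--\ref{as:noise}, there is a Borel map $b:\Ko\to U$ such that, for almost every $u\in\Ko$, equilibria at $u$ exist and all of them satisfy
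\[
\E[P_Up]=b(u).
\]
If $F$ coincides on $O$ with a finite convex function on $\R^d$, in particular if $K=U$, then $b$ can be taken bounded on bounded sets.
\end{proposition}

The drift may blow up at the boundary of $K$, as it does for the geometric median. Our last assumption is used only for uniqueness of the limit. It is automatic, with $b_0=0$, in the last case of Proposition~\ref{prop:b}.

\begin{assumption}\label{as:bdry}
Some version of $b$ has the form $b_0+b_1$, where $b_1$ is bounded on bounded subsets of $\Ko$ and $\ip{b_0(u)-b_0(u')}{u-u'}\ge0$ for all $u,u'\in\Ko$.
\end{assumption}

Let $B$ be a Brownian motion in $U$ with covariance $\Gamma_0$, relative to some filtration. A \emph{solution of \eqref{eq:sde}} is a continuous, adapted, $K$-valued process $(Y_t)_{t\ge0}$ with the following properties.
\begin{itemize}
\item Almost surely, $Y_t\in\Ko$ for almost every $t$, and $b(Y_t/\sqrt t)$ is locally integrable on $(0,\infty)$.
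\item Equation \eqref{eq:sde} holds on $(0,\infty)$, where $L$ is continuous, has locally finite variation, and satisfies $\ip{Y_t-z}{\dd L_t}\ge0$ for all $z\in K$.
\item The family $(Y_t/\sqrt t)_{t>0}$ is tight.
\end{itemize}
The condition on $L$ is the usual definition of normal reflection. The last condition plays the role of an initial value. By Lemma~\ref{lem:ac}, the choice of a version of $b$ is irrelevant.

\begin{proposition}\label{prop:unique}
Under Assumptions~\ref{as:growth}--\ref{as:bdry}, all solutions of \eqref{eq:sde} have the same law.
\end{proposition}

Both propositions are proved in the appendix. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:growth}--\ref{as:noise} hold and $\delta>1/(2\kappa)$. Then $(Y^n)$ is tight and each of its limit points is a solution of \eqref{eq:sde}. If Assumption~\ref{as:bdry} also holds, then \eqref{eq:sde} has a solution $Y$, unique in law, and
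\[
Y^n\xrightarrow[n\to\infty]{}Y\quad\text{in distribution in }\mathcal C^0([0,\infty),\R^d).
\]
\end{theorem}

\begin{remark}\label{rem:stat}
In the second case, $\sqrt n\,\theta_n$ converges in distribution to $Y_1$. Evaluating $Y^n$ at any other time shows that $Y_t/\sqrt t$ has the law of $Y_1$ for all $t>0$.
\end{remark}

The one-step drift of $Y^n$ need not converge, so we cannot use convergence of generators as in \cite{FB}. We record positions and subgradients in an occupation measure. Let
\[
x_k=k^D\theta_{k-1},\qquad p_k=k^{I_d-D}G_k\in\partial F_k(x_k),
\]
and let $\Lambda^n$ be the measure on $[0,\infty)\times\R^d\times\R^d$ that gives mass $1/n$ to each point $(k/n,x_k,p_k)$, $k\ge1$. Convergence of such measures means weak convergence after multiplication by $e^{-t}$. Let $B^n$ be piecewise linear with $B^n_{k/n}=-n^{-1/2}\sum_{i\le k}P_U\xi(X_i)$.

\begin{proposition}\label{prop:limit}
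Under Assumptions~\ref{as:growth} and \ref{as:F}, $(Y^n,B^n,\Lambda^n)$ is tight. Let $(Y,B,\Lambda)$ be a limit point, write $\Lambda=\dd t\,\Lambda_t(\dd x,\dd p)$, and set $Z_t=Y_t/\sqrt t$. Then $B$ is a Brownian motion with covariance $\Gamma_0$ for the filtration of $(Y,B)$, and almost surely the following hold on $(0,\infty)$.
\begin{itemize}
\item[(i)] $\dd Y_t=t^{-1}Y_t\,\dd t-\delta\,\dd Q_t+\delta\,\dd B_t$, where $Q$ is continuous with locally finite variation.
\item[(ii)] $\ip{Z_t-z}{\dd Q_t}\ge-(F(z)+\eta)\,t^{-1/2}\dd t$ for all $z\in\Ko$.
\item[(iii)] On the open set $\mathcal T=\{t>0:Y_t\in\Ko\}$ we have $\dd Q_t=t^{-1/2}\big(\int P_Up\,\dd\Lambda_t\big)\dd t$, and $\Lambda_t$ is an equilibrium at $Z_t$ for almost every $t\in\mathcal T$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $0<T_0<T_1$ and let $I_n=\{k:nT_0<k\le nT_1\}$. With probability tending to one, $\|\theta_{k-1}\|\le1$ for all $k\in I_n$, and then $\|g_k\|\le\bar g_k$ and $\|G_k\|\le\E\bar g$. We use these bounds without further comment. We also use Lenglart's inequality, in the form that a martingale whose predictable quadratic variation is $o_\PP(1)$ is uniformly $o_\PP(1)$.

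\medskip\noindent\emph{Step 1: the noise.} Let $\omega(\theta)=\E\|\Pi g(X,\theta)-\xi\|^2$. We claim that
\begin{equation}\label{eq:omega}
\frac1n\sum_{k\in I_n}\omega(\theta_{k-1})=o_\PP(1).
\end{equation}
Summing \eqref{eq:sgd} and using $\theta_k\to0$ gives $\sum_{I_n}G_k/k=o_\PP(1)$. If $z\in\Ko$, then $F_r(z)$ is bounded, so the directional derivative $\Phi'(0;z)$ vanishes. By upper semicontinuity of $\partial\Phi$, $\limsup_k\ip{G_k}{z}\le0$. These two facts give $\sum_{I_n}|\ip{G_k}{z}|/k=o_\PP(1)$. As $\Ko$ contains a basis of $U$, we get $n^{-1}\sum_{I_n}\|P_UG_k\|=o_\PP(1)$. By Lemma~\ref{lem:noise}, for each $\eps>0$ there is $C$ with $\omega(\theta)\le\eps+C(\|\theta\|+\|P_UG(\theta)\|)$ on the unit ball. This proves \eqref{eq:omega}.

\medskip\noindent\emph{Step 2: tightness and (i).} For $T_0\le s<t\le T_1$, put
\[
Q^n(s,t]=\frac1{\sqrt n}\sum_{ns<k\le nt}P_UG_k=\int_{(s,t]}r^{-1/2}P_Up\;\Lambda^n(\dd r,\dd x,\dd p).
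\]
Sum the identity $k\theta_k-(k-1)\theta_{k-1}=\theta_{k-1}-\delta g_k$. The martingale differences $P_U(g_k-G_k-\xi(X_k))$ have conditional variance at most $\omega(\theta_{k-1})$. So \eqref{eq:omega} and Theorem~\ref{thm:tight} give, uniformly in $s,t$,
\begin{equation}\label{eq:prelimit}
Y^n_t-Y^n_s=\int_s^tY^n_r\frac{\dd r}{r}-\delta\,Q^n(s,t]+\delta(B^n_t-B^n_s)+o_\PP(1).
\end{equation}
In particular $Q^n(T_0,T_1]=O_\PP(1)$. We next show that
\begin{equation}\label{eq:L1}
\frac1n\sum_{k\in I_n}\big(\ip{p_k}{x_k}+\|x_k\|+\|p_k\|\big)=O_\PP(1).
\end{equation}
The first term equals $k\ip{G_k}{\theta_{k-1}}$ and is controlled by Theorem~\ref{thm:rate}. It dominates $F_k(x_k)$, so Lemma~\ref{lem:convex}(ii) controls the second. For the third, take a closed ball in $O$ with center $z\in\Ko$ and radius $\rho$. On this ball $F_k\le C$. The subgradient inequality at the point $z+\rho p_k/\|p_k\|$ gives
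\[
\rho\|p_k\|\le C+\ip{p_k}{x_k}-\ip{p_k}{z}.
\]
Multiply by $(nk)^{-1/2}$ and sum. The last term contributes $-\ip{Q^n(T_0,T_1]}{z}=O_\PP(1)$, which proves \eqref{eq:L1}.

Tightness follows from \eqref{eq:L1}, Theorem~\ref{thm:tight} and Donsker's theorem. The increments of $B^n$ after time $t+1/n$ are independent of $(Y^n,B^n)$ up to time $t$, which gives the assertion on $B$. By Skorokhod's representation, we may assume almost sure convergence along a subsequence; all the limit relations used below concern functionals of $(Y^n,B^n,\Lambda^n)$ and are preserved. By \eqref{eq:prelimit}, $Q^n(s,t]$ converges uniformly, in probability, to the increments of a continuous process $Q$. By \eqref{eq:L1}, its total variation is $O_\PP(1)$. This proves (i). Note also that $P_Ux_k-Z_{k/n}\to0$ uniformly on $I_n$.

\medskip\noindent\emph{Step 3: proof of (ii).} We have
\[
n\|P_W\theta_k\|^2-n\|P_W\theta_{k-1}\|^2\le-\frac{2\delta n}{k^2}\ip{p_k}{P_Wx_k}-\frac{2\delta n}{k}\ip{g_k-G_k}{P_W\theta_{k-1}}+\frac{\delta^2n}{k^2}\bar g_k^2 .
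\]
By Theorem~\ref{thm:tight}, $n\|P_W\theta_k\|^2$ is uniformly $o_\PP(1)$ in this range of $k$. So the left side and the martingale term both sum to $o_\PP(1)$. The law of large numbers yields
\[
\int_{(s,t]}r^{-2}\ip{p}{P_Wx}\,\dd\Lambda^n\le\eta\int_s^tr^{-2}\dd r+o_\PP(1).
\]
For $z\in\Ko$, convexity gives $\ip{P_Up_k}{P_Ux_k-z}\ge-F_k(z)-\ip{p_k}{P_Wx_k}$. Multiply by $n/k^2$ and sum. The left side becomes a Stieltjes integral against $Q^n$, which converges by Step 2. We obtain
\[
\int_s^tr^{-3/2}\ip{Z_r-z}{\dd Q_r}\ge-(F(z)+\eta)\int_s^tr^{-2}\dd r .
\]
Taking $s,t,z$ in countable dense sets proves (ii).

\medskip\noindent\emph{Step 4: the drift inside the cone.} The bound \eqref{eq:L1} does not prevent rare, very large subgradients from contributing to $Q$. The following lemma, proved in the appendix, rules this out away from the boundary.

\begin{lemma}\label{lem:ui}
For every compact $K'\subset\Ko$ and $\eps>0$, there is $A$ such that
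\[
\limsup_{n\to\infty}\PP\Big(\frac1n\sum_{k\in I_n}(\|p_k\|-A)_+\one_{\{P_Ux_k\in K'\}}>\eps\Big)\le\eps.
\]
\end{lemma}

Consequently, for continuous $f$ with $|f(r,x,p)|\le C(1+\|p\|)$,
\begin{equation}\label{eq:pass}
\int_{(s,t]}f\,\dd\Lambda^n\longrightarrow\int_{(s,t]}f\,\dd\Lambda\quad\text{in probability on the event }\{[s,t]\subset\mathcal T\}.
\end{equation}
Taking $f=r^{-1/2}P_Up$ gives the formula for $\dd Q$. A point $(t,x,p)$ of the support of $\Lambda$ is a limit of points $(k/n,x_k,p_k)$. If $t\in\mathcal T$, then $P_Ux=Z_t$ and $x\in O$, and local uniform convergence of $F_k$ on $O$ gives $p\in\partial F(x)$. With \eqref{eq:L1} and Fatou's lemma, this proves (E0) for almost every $t\in\mathcal T$.

It remains to check (E1)--(E3). For each test function we prove the relevant identity or inequality integrated over $[s,t]\subset\mathcal T$. Rational $s,t$ and a countable dense family of test functions then give it for almost every time.

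\medskip\noindent\emph{Step 5: the intermediate scales.} The recursion reads
\begin{equation}\label{eq:xrec}
x_{k+1}=(1+1/k)^D\big(x_k-\delta k^{D-I_d}g_k\big).
\end{equation}
Take $h$ as in (E1), viewed as a function of $x$. Since $h$ has compact support in $y^j$, the factor $(1+1/k)^D$ changes its value by $O(1/k)$. For $i\le j$, the remaining increment along $E_i$ is $-\delta k^{\alpha_i-1}P_ig_k$, with conditional mean $-\delta k^{2\alpha_i-2}P_ip_k$. Taylor's formula gives
\begin{multline*}
k^{2-2\alpha_j}\,\E[h(x_{k+1})-h(x_k)|\F_{k-1}]=\frac{\delta^2}{2}\Tr(\Gamma_j\nabla_j^2h(x_k))-\delta\ip{p_k}{\nabla_jh(x_k)}\\
+o(1)(1+\|p_k\|)+O\big(\omega(\theta_{k-1})^{1/2}\big).
\end{multline*}
Here we used $\alpha_j>1/2$ and $\alpha_j>\alpha_i$ for $i<j$, and the bound $C\,\E[\min(\bar g^2,k^{\alpha_j-1}\bar g^3)]=o(1)$ for the Taylor remainder. Sum over $ns<k\le nt$ and divide by $n$. Summation by parts gives $n^{-1}\sum k^{2-2\alpha_j}(h(x_{k+1})-h(x_k))=O(n^{1-2\alpha_j})$. The associated martingale has predictable quadratic variation $O(n^{1-2\alpha_j})$. So the left side tends to $0$ in probability. The error terms vanish by \eqref{eq:omega} and \eqref{eq:L1}, and \eqref{eq:pass} gives (E1).

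\medskip\noindent\emph{Step 6: the scale $1/n$.} By \eqref{eq:xrec}, $\|x_{k+1}-(x_k-\delta P_Vg_k)\|\le C(\|x_k\|/k+k^{\alpha_J-1}\bar g_k)$. For bounded Lipschitz $f$, the sum of the $f(x_{k+1})-f(x_k)$ telescopes. With \eqref{eq:L1}, this gives
\[
\frac1n\sum_{ns<k\le nt}\Delta_kf=o_\PP(1),\qquad\text{where}\quad\Delta_kf=\E[f(x_k-\delta P_Vg_k)|\F_{k-1}]-f(x_k).
\]
We use three choices of $f$, and note that $P_Vp_k=P_VG_k$ is bounded. Below, $h$ is a smooth, compactly supported function of $y$, and $y,v$ denote the components of $x_k$.

For $f=h(y)R\sin(\ip ev/R)$ with $e\in V$, we have $\Delta_kf=-\delta h(y)\cos(\ip ev/R)\ip{e}{p_k}+O(1/R)$. Letting $n\to\infty$ and then $R\to\infty$ gives the first part of (E2).

For $f=h(y)R(1-e^{-\|v\|^2/R})$ with $h\ge0$, concavity in $\|v\|^2$ gives
\[
\Delta_kf\le2\delta\,h(y)e^{-\|v\|^2/R}\big(\eta-\ip{p_k}{v}\big).
\]
Hence $\int h(y)e^{-\|v\|^2/R}(\ip pv-\eta)\,\dd\Lambda_t\le0$ for almost every $t\in\mathcal T$. Since $\ip pv\ge-F(Z_t+y)$, Fatou's lemma applies as $R\to\infty$ and gives the second part of (E2).

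Finally, under Assumption~\ref{as:noise}(b), take $f\in\mathcal C_c^\infty(W)$. Then $\Delta_kf=\E_\zeta[f(x_k-\delta(P_Vp_k+\zeta))]-f(x_k)+o(1)$, because $\theta_{k-1}\to0$. This gives (E3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a limit point as in Proposition~\ref{prop:limit}. By (i) and Lemma~\ref{lem:ac}(ii), $Z$ almost surely spends zero time in any given Lebesgue null subset of $U$. This applies to $K\setminus\Ko$ and to the exceptional set of Proposition~\ref{prop:b}. By (iii), $\one_{\mathcal T}\,\dd Q_t=t^{-1/2}b(Z_t)\,\dd t$, and $b(Z_t)$ is locally integrable.

Define $\dd L=\delta\one_{\mathcal T^c}\,\dd Q$, so that \eqref{eq:sde} holds. Restricting (ii) to the null set $\mathcal T^c$ gives $\ip{Z_t-z}{\dd L_t}\ge0$ for $z\in\Ko$, hence for $z\in K$. By approximation with step functions, $z$ may be replaced by any continuous $K$-valued function of $t$. The choice $z/\sqrt t$ gives $\ip{Y_t-z}{\dd L_t}\ge0$. With Theorem~\ref{thm:tight}, this shows that $Y$ is a solution. Under Assumption~\ref{as:bdry}, all limit points have the same law by Proposition~\ref{prop:unique}, so the whole sequence converges.
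\end{proof}

We turn to consequences, all proved in the appendix. The first contains \cite[Theorem 3]{FB}. There is nothing to average in this case, and the noise may be degenerate.

\begin{corollary}\label{cor:smooth}
Let Assumption~\ref{as:growth} hold and $\Phi(\theta)=\frac12\ip{\theta}{H\theta}+o(\|\theta\|^2)$, where $H$ is symmetric with smallest eigenvalue $\lambda_1>0$. If $\delta>1/(2\lambda_1)$, then $Y^n$ converges in distribution in $\mathcal C^0([0,\infty),\R^d)$ to $Y_t=\delta\int_0^t(s/t)^{\delta H-I_d}\dd B_s$, where $B$ has the covariance of $g(X,0)$.
\end{corollary}

The second concerns piecewise smooth objectives, such as a smooth risk with an $\ell_1$ penalty. The $q_i$ below are quadratic forms.

\begin{corollary}\label{cor:max}
Let Assumption~\ref{as:growth} hold. Suppose that, near $0$, $\Phi(\theta)\ge c\|\theta\|^2$ and
\[
\Phi(\theta)=\max_{1\le i\le m}\big(\ip{s_i}{\theta}+q_i(\theta)\big)+o(\|\theta\|^2).
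\]
Let $K=\{u:\ip{s_i}{u}\le0\text{ for all }i\}$, and suppose that $K\neq\{0\}$. Let $U$ be the span of $K$, $V=U^\perp$ and $I_0=\{i:s_i\in V\}$. Then Assumption~\ref{as:F} holds with $J=0$ and
\[
F(u+v)=\max_{i\in I_0}\big(\ip{s_i}{v}+q_i(u)\big)\ \text{ if }u\in K,\qquad F(u+v)=\infty\ \text{ otherwise}.
\]
If $\Gamma_0$ is positive definite and $\delta>1/(2\kappa)$, then $Y^n$ converges to the solution of \eqref{eq:sde} in each of the following cases: Assumption~\ref{as:noise}(b) holds; the $s_i$, $i\in I_0$, are affinely independent; the $q_i$, $i\in I_0$, coincide on $U$. In the last two cases $b$ is linear.
\end{corollary}

The third concerns the geometric median, with loss $\phi(X,\theta)=\|\theta-X\|-\|X\|$. Suppose that $\varpi=\PP(X=0)>0$. The atom is a median exactly when $\|\E[\one_{X\ne0}X/\|X\|]\|\le\varpi$. We treat the case of equality, in which the scale $n^{-3/4}$ appears.

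\begin{corollary}\label{cor:median}
Let $d\ge2$. Suppose that $X$ is not supported in a linear hyperplane, that $\E[\one_{X\neq0}/\|X\|]<\infty$, and that $\E[\one_{X\ne0}X/\|X\|]=\varpi e$ for a unit vector $e$. Set
\[
\gamma=\varpi+\E\Big[\one_{X\ne0}\frac{\ip Xe^2}{\|X\|^2}\Big],\qquad\lambda=\E\Big[\one_{X\ne0}\frac{\|X\|^2-\ip Xe^2}{\|X\|^3}\Big].
\]
If $\delta>1/(2\lambda)$, then $Y^n$ converges to the solution of \eqref{eq:sde} with $K=\R_+e$, $\Gamma_0=\gamma$ and
\[
b(ue)=\Big(\lambda u-\frac{\delta(1-\gamma)}{4u}\Big)e,\qquad u>0.
\]
Moreover, $\sqrt n\,\theta_n$ converges in distribution to $\sqrt S\,e$, where
\[
S\sim\frac{\delta^2\gamma}{2\delta\lambda-1}\,\chi^2_{(1+\gamma)/(2\gamma)}.
\]
\end{corollary}

The repulsive term in $b$ comes entirely from the fluctuations orthogonal to $e$, although these vanish in the limit. Our last result shows that fluctuations of order $1/n$ can even carry information beyond the covariance of the noise.

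\begin{proposition}\label{prop:example}
Let $d=2$, $\theta=(u,v)$, $\delta=1$ and
\[
\Phi(\theta)=\tfrac12u^2+\max(|v|,u^2),\qquad\phi(X,\theta)=\Phi(\theta)+\ip X\theta,\qquad g(X,\theta)=G(\theta)+X.
\]
Let $X$ be centered with covariance $I_2$, and let its second coordinate have a bounded positive density. Then $Y^n$ converges, and the limit law of $\sqrt n\,\theta_n$ is not Gaussian. There are two such laws of $X$ for which the limit laws of $\sqrt n\,\theta_n$ differ.
\end{proposition}

In this example the empirical risk minimizer eventually satisfies $\hat u=-\bar X^{(1)}/(3-2|\bar X^{(2)}|)$ and $|\hat v|\le\hat u^2$, where $\bar X$ is the sample mean. It therefore has the same Gaussian limit for all these laws.

\section{Conclusion}

The functional central limit theorem of \cite{FB} extends to objectives with a kink at the minimizer, once the Hessian is replaced by an averaged drift and a reflection. The resulting limit can differ qualitatively from that of the offline estimator.

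Some cases remain open. We do not know whether Assumption~\ref{as:bdry} is needed for uniqueness in \eqref{eq:sde}. When both alternatives of Assumption~\ref{as:noise} fail, as in Proposition~\ref{prop:example} with lattice noise, Proposition~\ref{prop:limit} still describes the limit points, but we do not prove convergence. We also do not claim that the threshold $1/(2\kappa)$ is optimal for every non-smooth objective, and we have only considered the step-sizes $\delta/k$.

\appendix

\section{Intermediate lemmas}

\begin{lemma}\label{lem:convex}
Under Assumptions~\ref{as:growth} and \ref{as:F}, the following hold.
\begin{itemize}
\item[(i)] $F_r\to F$ uniformly on compact subsets of $O$, and $\liminf F_r(x_r)\ge F(x)$ whenever $x_r\to x$.
\item[(ii)] For some $c>0$, $\|x\|\le1+F_r(x)/c$ for all $x$ and all large $r$, and $\Phi(\theta)\ge c\|\theta\|^2$ near $0$.
\item[(iii)] For each $\eps>0$, $\inf\{r\Phi(z/\sqrt r):\dist(z,K)\ge\eps\}\to\infty$ as $r\to\infty$.
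\item[(iv)] There is a square integrable $\bar g(X)$ with $\|g(X,\theta)\|\le\bar g(X)$ for all $\|\theta\|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that convex functions converge on a dense set to a lower semicontinuous convex function whose domain has non-empty interior. By \cite[Theorem 7.17]{RW}, they epi-converge, and converge uniformly on compact sets that avoid the boundary of that domain. This gives both claims.

(ii) By (i) and compactness, $F_r\ge c>0$ on the unit sphere for large $r$. Since $F_r$ is convex and $F_r(0)=0$, we get $F_r(x)\ge c\|x\|$ for $\|x\|\ge1$. For the second claim take $r=\|\theta\|^{-2}$ and $x=r^D\theta$, which has norm at least $1$.

(iii) Suppose that $r\Phi(z_r/\sqrt r)=F_r(x_r)$ is bounded along a sequence, where $x_r=r^{D-I_d/2}z_r$. By (ii), $x_r$ is bounded, so $P_Wz_r\to0$. By (i), $F$ is finite at every accumulation point of $x_r$, so these points lie in $K+W$. Since $P_Uz_r=P_Ux_r$, it follows that $\dist(z_r,K)\to0$.

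(iv) Let $z_1,\ldots,z_{2d}$ be the coordinate vectors multiplied by $\pm2\sqrt d$. For $\|\theta\|\le1$, monotonicity of subgradients gives
\[
\|g(X,\theta)\|\le\max_i\ip{g(X,\theta)}{z_i-\theta}\le\max_i\ip{g(X,z_i)}{z_i-\theta}\le(2\sqrt d+1)\max_i\|g(X,z_i)\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ac}
Let $\Sigma$ be a positive definite operator on a Euclidean space.
\begin{itemize}
\item[(i)] A finite measure $\mu$ with $|\int\Tr(\Sigma\nabla^2h)\,\dd\mu|\le C(\|h\|_\infty+\|\nabla h\|_\infty)$ for all $h\in\mathcal C_c^\infty$ is absolutely continuous.
\item[(ii)] A continuous semimartingale $(Z_t)_{T_0\le t\le T_1}$, $T_0>0$, with quadratic covariation $\Sigma\,\dd t/t$ almost surely spends zero time in any given Lebesgue null set.
\end{itemize}
\end{lemma}

\begin{proof}
(i) After a linear change of variables, $\Sigma$ is the identity. By the Hahn--Banach and Riesz theorems, $\Delta\mu=\mu_0+\operatorname{div}\mu_1$ for a finite signed measure $\mu_0$ and a finite vector measure $\mu_1$. Restrict these to a ball and convolve with the fundamental solution of $\Delta$, which is locally integrable together with its gradient. The result is a locally integrable function that differs from $\mu$, in that ball, by a harmonic distribution. The latter is smooth by Weyl's lemma.

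(ii) Let $\tau$ be the minimum of $T_1$ and the time at which the total variation of the drift of $Z$ reaches $R$. By It\^o's formula, the measure $\mu(\cdot)=\E\int_{T_0}^\tau\one_{\{Z_t\in\cdot\}}\dd t/t$ satisfies (i). Let $R\to\infty$.
\end{proof}

The next two lemmas are quoted from the literature.

\begin{lemma}[{\cite[Section 4.1]{BKRS}}]\label{lem:fp}
Let $\Sigma$ be positive definite and $\beta$ a locally bounded Borel vector field. Suppose that a probability measure $\rho$ satisfies $\int(\Tr(\Sigma\nabla^2h)-\ip{\beta}{\nabla h})\,\dd\rho=0$ for all $h\in\mathcal C_c^\infty$, and that $\beta\in L^1(\rho)$. Then $\rho$ is the only probability measure satisfying this equation.
\end{lemma}

\begin{lemma}[\cite{Cepa}]\label{lem:cepa}
Let $\mathcal A$ be a maximal monotone operator on $U$ whose domain has non-empty interior and closure $K$. For each continuous $f:[0,\infty)\to U$ with $f_0\in K$, there is a unique continuous $K$-valued path $z=\mathcal S(f)$ such that $l=f-z$ vanishes at $0$, has locally finite variation, and satisfies $\ip{z_s-a_s}{\dd l_s-a'_s\dd s}\ge0$ for all continuous $a,a'$ with $a'_s\in\mathcal A(a_s)$. The map $\mathcal S$ is continuous and non-anticipating, and any two such pairs satisfy $\ip{z_s-\tilde z_s}{\dd l_s-\dd\tilde l_s}\ge0$.
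\end{lemma}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:noise}}

Let $\psi_X(e)$ and $\psi(e)$ be the directional derivatives at $0$ of $\phi(X,\cdot)$ and $\Phi$. Then $|\psi_X(e)|\le\bar g\|e\|$, $\E\psi_X=\psi$, and $\psi$ is the support function of $\partial\Phi(0)$. It vanishes on $\Ko$, since $F_r(z)$ is bounded for each $z\in\Ko$.

Fix $u\in\Ko$, and let $s\in\partial\Phi(0)$ satisfy $\ip su=0$. The linear form $\ip{s}{\cdot}$ is non-positive on the neighborhood $\Ko$ of $u$ in $U$, so $P_Us=0$. For $e\in E_j$, the bounded quantity $F_r(u+e)$ is at least $r^{1-\alpha_j}\ip se$, so $P_js=0$. Thus $s\in V$. The directional derivative of $\psi$ at $u$ is the support function of the set of such $s$, so it vanishes on $V^\perp$. Therefore, for $e\in V^\perp$,
\[
\xi_e=\lim_{\tau\downarrow0}\tau^{-1}\big(\psi_X(u+\tau e)-\psi_X(u)\big)
\]
has mean zero, by dominated convergence. Convexity gives $\xi_e+\xi_{-e}\ge0$, so $\xi_{-e}=-\xi_e$ almost surely.

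Now let $\vartheta_n$ be as in the statement and write $g^n=g(X,\vartheta_n)$. Upper semicontinuity of the subdifferential gives $\limsup_n\ip{g^n}{z}\le\psi_X(z)$ for all $z$. So the positive part of $\ip{g^n}{u}-\psi_X(u)$ tends to $0$ in $L^1$. The mean of this variable is $\ip{G(\vartheta_n)}{u}$, which also tends to $0$. Hence $\ip{g^n}{u}\to\psi_X(u)$ in $L^1$. Along any subsequence on which this convergence is almost sure,
\[
\limsup_n\ip{g^n}{e}=\limsup_n\frac{\ip{g^n}{u+\tau e}-\ip{g^n}{u}}{\tau}\le\frac{\psi_X(u+\tau e)-\psi_X(u)}{\tau}.
\]
Letting $\tau\downarrow0$ and doing the same for $-e$ shows that $\ip{g^n}{e}\to\xi_e$ along this subsequence. The full sequence thus converges in probability, and in $L^2$ by domination. Take $\xi=\sum_e\xi_ee$, the sum being over an orthonormal basis of $V^\perp$.

\subsection{Proof of Theorem~\ref{thm:tight}}

Fix $0<T_0<T_1$ and $\eps>0$. Write $z_k=\sqrt n\,\theta_k$ for $nT_0/2\le k\le2nT_1$. By Theorem~\ref{thm:rate}, there is $R$ such that $\max_k\|z_k\|\le R$ with probability at least $1-\eps$ for large $n$. The same theorem gives $n^{-1}\sum_kn\Phi(\theta_k)=O_\PP(1)$. By Lemma~\ref{lem:convex}(iii), only $o_\PP(n)$ of the indices satisfy $\dist(z_k,K)\ge\eps$.

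Choose a finite set $\mathcal Z\subset\Ko$ such that every point of $K$ with norm at most $R+\eps$ is within $\eps$ of $\mathcal Z$. For $z\in\mathcal Z$, convexity gives $\sqrt n\ip{G_k}{z_{k-1}-z}\ge-F_n(z)$. Hence, when $\|z_{k-1}\|\le R$ and $n$ is large,
\[
\|z_k-z\|^2-\|z_{k-1}-z\|^2\le\frac{2\delta}{k}F_n(z)-\frac{2\delta\sqrt n}{k}\ip{g_k-G_k}{z_{k-1}-z}\one_{\{\|z_{k-1}\|\le R\}}+\frac{\delta^2n}{k^2}\bar g_k^2 .
\]
The partial sums of the right side, as functions of $k/n$, are asymptotically equicontinuous in probability. This is clear for the first term, and follows from the law of large numbers for the third. The second term is a martingale difference bounded by $Cn^{-1/2}(\bar g_k+\E\bar g)$. Its conditional variance is at most $C/n$ and its maximum over $k$ is $o_\PP(1)$, so Aldous's criterion applies. We can thus choose $h<T_0/2$ such that, with probability at least $1-2\eps$ for large $n$, $\max_k\|z_k\|\le R$ and
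\[
\|z_i-z\|^2\le\|z_j-z\|^2+5\eps^2\qquad\text{for all }z\in\mathcal Z\text{ and }j\le i\le j+2hn .
\]

With probability tending to one, each $k\in[nT_0,nT_1]$ admits $j\in[k-hn,k]$ with $\dist(z_j,K)<\eps$. On the intersection of these events, $\|z_j-z\|\le2\eps$ for some $z\in\mathcal Z$. Then $\|z_i-z\|\le3\eps$ for all $i\in[k,k+hn]$. This bounds the oscillation of $(z_i)$ over such windows by $6\eps$, and its distance to $K$ by $3\eps$. Since $Y^n_{k/n}=(k/n)z_k$, the sequence $(Y^n)$ is tight on $[T_0,T_1]$, with $K$-valued limit points.

To treat small times, take $N,C,\Omega'$ from Theorem~\ref{thm:rate}. For $l\le k<2l$ we have $k^2\|\theta_k\|^2\le4lM_l$. A union bound over $l=N,2N,4N,\ldots$ gives
\[
\PP\Big(\Omega'\cap\Big\{\max_{N\le k\le nT}\|Y^n_{k/n}\|>a\Big\}\Big)\le\frac{8CT}{a^2}.
\]
The indices $k<N$ contribute $o_\PP(1)$. So $\lim_{T\downarrow0}\limsup_n\PP(\sup_{t\le T}\|Y^n_t\|>a)=0$ for every $a>0$, which completes the proof of tightness. Finally, Theorem~\ref{thm:rate} and the portmanteau theorem give $\PP(\|Y_t\|^2>Rt)\le\eps+C/R$ for all $t>0$.

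\subsection{Proof of Lemma~\ref{lem:ui}}

We use the squared distance to a sublevel set of $\Phi$ as a Lyapunov function. For $R>0$, let $S=\{\theta:n\Phi(\theta)\le R\}$, let $d_k=\dist(\theta_k,S)$, and let $\pi_k$ be the projection of $\theta_{k-1}$ on $S$. Call a family of random variables $\Xi_{n,R}$ \emph{negligible} if $\lim_{R\to\infty}\limsup_n\PP(|\Xi_{n,R}|>a)=0$ for all $a>0$.

By Theorem~\ref{thm:tight}, for each $a>0$ there is a finite set $\mathcal Z\subset\Ko$ such that, with probability at least $1-a$ for large $n$, all the points $\sqrt n\,\theta_{k-1}$, $k\in I_n$, are within $a$ of $\mathcal Z$. If $R>\max_{\mathcal Z}F$, then $\mathcal Z/\sqrt n\subset S$ for large $n$. Hence $\max_{I_n}nd_{k-1}^2$ is negligible.

Let $\chi_k$ be the indicator of the event that $\theta_{k-1}\notin S$ or $\theta_k\notin S$. Then
\begin{equation}\label{eq:dist}
d_k^2\le d_{k-1}^2-\frac{2\delta}{k}\ip{g_k}{\theta_{k-1}-\pi_k}+\frac{\delta^2}{k^2}\bar g_k^2\chi_k .
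\end{equation}
Indeed, if $\chi_k=1$ this follows from $d_k\le\|\theta_k-\pi_k\|$, and otherwise every term vanishes. By \eqref{eq:L1} and Markov's inequality, $n^{-1}\sum_{I_n}\chi_k\le O_\PP(1)/R$. Since $\bar g_k^2\chi_k\le A\chi_k+\bar g_k^2\one_{\{\bar g_k^2>A\}}$ for every $A$, the average $n^{-1}\sum_{I_n}\bar g_k^2\chi_k$ is negligible.

Multiply \eqref{eq:dist} by $n$ and sum over $I_n$. The martingale part has predictable quadratic variation at most $C\max_{I_n}nd_{k-1}^2$, so it is negligible. Put $x_k^*=k^D\pi_k$. Then
\[
\ip{p_k}{x_k-x_k^*}=k\ip{G_k}{\theta_{k-1}-\pi_k}\ge k\big(\Phi(\theta_{k-1})-\Phi(\pi_k)\big)\ge0 .
\]
We conclude that $n^{-1}\sum_{I_n}\ip{p_k}{x_k-x_k^*}$ is negligible.

Choose $\rho>0$ such that the closed $2\rho$-neighborhood of $K'$ in $U$ lies in $\Ko$. Fix $R$ so large that, with probability at least $1-\eps$ for large $n$,
\[
\max_{k\in I_n}\sqrt k\,d_{k-1}\le\rho\qquad\text{and}\qquad\frac1n\sum_{k\in I_n}\ip{p_k}{x_k-x_k^*}\le\rho\eps .
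\]
On this event, let $k\in I_n$ satisfy $P_Ux_k\in K'$. Then $P_Ux_k^*$ is within $\rho$ of $K'$. Also $F_k(x_k^*)\le T_1R$, so $\|x_k^*\|\le1+T_1R/c$ by Lemma~\ref{lem:convex}(ii). The closed ball of radius $\rho$ around $x_k^*$ therefore lies in a fixed compact subset of $O$, on which $F_k\le\rho A$ for some constant $A$. The subgradient inequality at $x_k^*+\rho p_k/\|p_k\|$ gives $\rho(\|p_k\|-A)\le\ip{p_k}{x_k-x_k^*}$. Taking positive parts and summing proves the lemma.

\subsection{Proof of Proposition~\ref{prop:b}}

\emph{Step 1: densities.} Consider an equilibrium at $u$. For $0\le j\le J$, let $\beta_j=\E[\Pi p\,|\,y^j]$, viewed as a function of $y^j$, with $y^0=0$. For $j\ge1$, let $\rho_j$ be the conditional law of $y_j$ given $y^{j-1}$. Apply (E1) to products of a function of $y^{j-1}$ and a function of $y_j$. We find that almost surely $\beta_j\in L^1(\rho_j)$ and
\begin{equation}\label{eq:fp}
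\int\Big(\frac\delta2\Tr(\Gamma_j\nabla^2h)-\ip{P_j\beta_j}{\nabla h}\Big)\dd\rho_j=0\qquad\text{for all }h\in\mathcal C_c^\infty(E_j).
\end{equation}
By Lemma~\ref{lem:ac}(i), $\rho_j$ is absolutely continuous. So $y^j$ has a density $f_j$; we put $f_0=1$.

\medskip\noindent\emph{Step 2: local bounds.} Let $w_j=x-u-y^j$ and $\eta_j=\eta+\frac\delta2\sum_{i>j}\Tr\Gamma_i$. By convexity, $\ip{p}{w_j}\ge-F(u+y^j)$. We show by backward induction that
\begin{equation}\label{eq:energy}
\E[\ip{p}{w_j}\,|\,y^j]\le\eta_j,\qquad0\le j\le J.
\end{equation}
For $j=J$ this is (E2). If it holds for some $j\ge1$, then
\begin{equation}\label{eq:sandwich}
-F(u+y^{j-1})\le\E[\ip{p}{w_{j-1}}\,|\,y^j]\le\ip{\beta_j}{y_j}+\eta_j .
\end{equation}
Let $\chi$ be smooth, concave and non-decreasing, with $\chi'(0)=1$ and $\chi=0$ on $[1,\infty)$. Taking $h=R\chi(\|y_j\|^2/R)$ in \eqref{eq:fp} gives
\[
\int\chi'(\|y_j\|^2/R)\Big(\ip{\beta_j}{y_j}-\frac\delta2\Tr\Gamma_j\Big)\dd\rho_j\le0 .
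\]
By \eqref{eq:sandwich}, the integrand is bounded below uniformly in $R$. Fatou's lemma gives $\int\ip{\beta_j}{y_j}\dd\rho_j\le\frac\delta2\Tr\Gamma_j$. Integrating \eqref{eq:sandwich} now proves \eqref{eq:energy} for $j-1$.

For $e\in E_j$, convexity gives $\ip pe\le F(u+y^j+e)+\ip{p}{w_j}$. Hence $\ip{\beta_j}{e}\le F(u+y^j+e)+\eta_j$, and $P_j\beta_j$ is locally bounded. In the same way,
\begin{equation}\label{eq:bbound}
\ip{\E[P_Up]}{z-u}\le F(z)+\eta_0\qquad\text{for all }z\in\Ko .
\end{equation}
Thus $\E[P_Up]$ is bounded, uniformly over equilibria, when $u$ ranges over a compact subset of $\Ko$. If $F$ coincides on $O$ with a finite convex function $\tilde F$, then $p\in\partial\tilde F(x)$. In that case \eqref{eq:bbound} holds with $\tilde F$ for all $z\in U$, and the bound is uniform on bounded subsets of $\Ko$.

\medskip\noindent\emph{Step 3: uniqueness of the mean.} By the theorems of Rademacher and Fubini, for almost every $u$ the function $F$ is differentiable at almost every point of $u+W$. Likewise, in case (a), $F^0$ and $\nu$ are differentiable at $u+y$ for almost every $y$. Fix such a $u$ and two equilibria at $u$, marking the second with tildes. We prove by backward induction that
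\begin{equation}\label{eq:agree}
\beta_j=\tilde\beta_j\quad\text{almost everywhere on }\{f_j\tilde f_j>0\}.
\end{equation}

Let $j=J$, and assume (a). For $e\in V^\perp$, apply the subgradient inequality along the curve $x+\tau e+\nu(u+y+\tau e)-\nu(u+y)$, on which the argument of $\sigma$ is constant. Letting $\tau\to0$ from both sides gives
\[
\Pi p=\nabla F^0(u+y)-\nu'(u+y)^\top P_Vp .
\]
By (E2), $\beta_J=\nabla F^0(u+y)$, and the same holds for $\tilde\beta_J$.

Assume (b) instead. By (E3), the conditional law of $v$ given $y$ is absolutely continuous, so $p=\nabla F(x)$ almost surely. This conditional law is therefore invariant for the Markov chain $v\mapsto v-\delta(s(v)+\zeta)$, where $s(v)$ is the subgradient of least norm of the function $F(u+y+\cdot)$ on $V$. Since $\Phi$ is $(\ell+o(1))$-Lipschitz near $0$, $F$ is $\ell$-Lipschitz along $V$, and $\|s(v)\|\le\ell$. The increments of the chain thus have a positive density on a fixed ball around $0$. So the chain is irreducible with respect to Lebesgue measure, and has at most one invariant probability \cite[Chapter 10]{MT}. This proves \eqref{eq:agree} for $j=J$.

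Suppose now that \eqref{eq:agree} holds for some $j\ge1$. Consider the locally bounded field equal to $P_j\beta_j$ on $\{f_j>0\}$, to $P_j\tilde\beta_j$ on $\{\tilde f_j>0\}$, and to $0$ elsewhere. For almost every $y^{j-1}$ in $\{f_{j-1}\tilde f_{j-1}>0\}$, both $\rho_j$ and $\tilde\rho_j$ solve \eqref{eq:fp} with this field. By Lemma~\ref{lem:fp} they are equal. Since $\beta_{j-1}=\int\beta_j\,\dd\rho_j$, we obtain \eqref{eq:agree} for $j-1$. The case $j=0$ shows that the two equilibria give the same value to $\E[P_Up]$.

\medskip\noindent\emph{Step 4: existence and measurability.} Take a limit point as in Proposition~\ref{prop:limit}, whose proof does not use the present result. By Lemma~\ref{lem:ac}(ii), $\mathcal T$ has full measure almost surely. Define a finite measure on pairs $(x,p)$ by
\[
\mu=\E\int_1^2\frac{\Lambda_t}{1+\int\|p\|\,\dd\Lambda_t}\,\dd t ,
\]
and disintegrate it as $\int\mu_u\,\bar\mu(\dd u)$ with respect to $u=P_Ux$. For $\bar\mu$-almost every $u$, the law $\mu_u$ is a mixture of equilibria at $u$ under which $p$ is integrable. Conditions (E0)--(E3) are preserved by such mixtures, so $\mu_u$ is an equilibrium. Set $b(u)=\int P_Up\,\dd\mu_u$, and $b=0$ on a Borel $\bar\mu$-null exceptional set.

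It remains to show that $\bar\mu(A)>0$ for each Borel set $A\subset\Ko$ of positive Lebesgue measure. Choose $t_0\in(1,2)$ with $Z_{t_0}\in\Ko$ almost surely. Choose an open convex set $K'$, with compact closure in $\Ko$, such that $\PP(Z_{t_0}\in K')>0$ and $A\cap K'$ has positive measure. By Proposition~\ref{prop:limit}(iii) and \eqref{eq:bbound}, $Z$ has bounded drift on $[t_0,2]$ until it leaves $K'$. By Girsanov's theorem, its law up to that time is equivalent to that of a deterministically time-changed, non-degenerate Brownian motion stopped on leaving $K'$. So $Z$ spends positive time in $A$ with positive probability, and $\bar\mu(A)>0$.

\subsection{Proof of Proposition~\ref{prop:unique}}

Let $Y$ be a solution. In this proof we use logarithmic time and write $Z_s=e^{-s/2}Y_{e^s}$, $s\in\R$. Let $\Sigma=\delta^2\Gamma_0$ and $m(z)=z/2-\delta b_1(z)$, with $b_1=0$ on $K\setminus\Ko$. Since $K$ is a cone,
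\[
\dd Z_s=m(Z_s)\,\dd s+\dd\mathsf B_s-\big(\delta b_0(Z_s)\,\dd s+\dd\tilde L_s\big),
\]
where $\mathsf B$ has Brownian increments with covariance $\Sigma$, and $\ip{Z_s-z}{\dd\tilde L_s}\ge0$ for $z\in K$. The monotone map $\delta b_0$ has a maximal monotone extension $\mathcal A$ with domain contained in $K$ \cite[Chapter II]{Brezis}. The term in parentheses satisfies the inequality of Lemma~\ref{lem:cepa}. Hence, taking any time as the origin, $Z=\mathcal S(Z_0+\mathsf B+\int_0^\cdot m(Z_s)\dd s)$. The last assertion of that lemma also gives, for $z,z'\in K$ and integrable $a,a'$,
\begin{equation}\label{eq:contract}
\Big\|\mathcal S\Big(z+\mathsf B+\int_0^\cdot a\Big)_s-\mathcal S\Big(z'+\mathsf B+\int_0^\cdot a'\Big)_s\Big\|\le\|z-z'\|+\int_0^s\|a-a'\| .
\end{equation}

\medskip\noindent\emph{Step 1: the transition law.} Let $Z^z=\mathcal S(z+\mathsf B)$, and let $\mathcal E^z$ be the stochastic exponential of $\int\ip{\Sigma^{-1}m(Z^z)}{\dd\mathsf B}$. The drift $m(Z)$ is bounded until $Z$ leaves a ball, and can be removed up to that time by Girsanov's theorem. Letting the radius tend to infinity shows that, given the past and $Z_0=z$, the path $(Z_s)_{0\le s\le T}$ belongs to a Borel set $A$ with probability $\E[\one_A(Z^z)\mathcal E^z_T]$. So all solutions are Markov with the same transition law, and it suffices to prove that they have the same marginals. Let $\mathsf P(z,A)=\E[\one_A(Z^z_1)\mathcal E_1^z]$. This kernel has mass one almost everywhere with respect to each marginal of each solution.

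\medskip\noindent\emph{Step 2: overlap.} Fix $R>0$. We claim that there is $c_R\in(0,1)$ such that $\mathsf P(z,A)\ge c_R$ whenever $z\in K$, $\|z\|\le R$ and $\PP(Z^0_1\in A)\ge1/2$.

By \eqref{eq:contract} and Picard iteration, the equation
\[
Z'=\mathcal S\Big(z+\mathsf B+\int_0^\cdot a_s\,\dd s\Big),\qquad a_s=\frac{Z^0_s-Z'_s}{1-s},
\]
has an adapted solution on $[0,1)$. Lemma~\ref{lem:cepa} gives $\dd\|Z'-Z^0\|^2\le-2(1-s)^{-1}\|Z'-Z^0\|^2\dd s$, so $\|Z'_s-Z^0_s\|\le(1-s)R$. Thus $\|a_s\|\le R$, and the solution extends to $s=1$ with $Z'_1=Z^0_1$. Let $\mathcal E$ be the Girsanov density under which $\mathsf B+\int a$ is a Brownian motion on $[0,1]$. By the Cauchy--Schwarz inequality,
\[
\PP(Z^z_1\in A)=\E[\mathcal E\one_A(Z^0_1)]\ge\frac{\PP(Z_1^0\in A)^2}{\E[\mathcal E^{-1}]}\ge c',
\]
where $c'>0$ depends only on $R$ and $\Sigma$. Since $\|Z^z-Z^0\|\le R$, there is $R'$ with $\PP(\sup_{s\le1}\|Z_s^z\|\ge R')\le c'/2$ for all such $z$. The function $m$ is bounded on the ball of radius $R'$. A second application of the Cauchy--Schwarz inequality, with $\mathcal E^z$ stopped at the exit from that ball, proves the claim.

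For any Borel set, the claim applies either to it or to its complement. So if $\|z\|,\|z'\|\le R$ and $\mathsf P(z,\cdot)$, $\mathsf P(z',\cdot)$ have mass one, their total variation distance is at most $1-c_R$.

\medskip\noindent\emph{Step 3: the marginals.} Let $\mu_s,\mu_s'$ be the laws of $Z_s$ for two solutions, and $d_s=\sup_A|\mu_s(A)-\mu'_s(A)|$. Let $\eps_R$ be the supremum of the mass that these laws give to $\{\|z\|>R\}$, over all $s$. By the definition of a solution, $\eps_R\to0$ as $R\to\infty$. Write $\mu_s-\mu'_s=d_s(\pi-\pi')$ with probability measures satisfying $d_s\pi\le\mu_s$ and $d_s\pi'\le\mu'_s$. Step 2 gives
\[
d_{s+1}\le d_s\big(1-c_R\,\pi(\|z\|\le R)\,\pi'(\|z\|\le R)\big)\le(1-c_R)d_s+2c_R\eps_R .
\]
Iterating from time $s-k$ and letting $k\to\infty$ gives $d_s\le2\eps_R$. As $R$ is arbitrary, $d_s=0$.

\subsection{Proof of Corollary~\ref{cor:smooth}}

Assumption~\ref{as:F} holds with $K=U=\R^d$ and $F(x)=\frac12\ip{x}{Hx}$. By convexity, for $\tau\in(0,1)$,
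\[
\frac{\Phi(\theta)-\Phi((1-\tau)\theta)}{\tau}\le\ip{G(\theta)}{\theta}\le\frac{\Phi((1+\tau)\theta)-\Phi(\theta)}{\tau}.
\]
Hence $\ip{G(\theta)}{\theta}=\ip{\theta}{H\theta}+o(\|\theta\|^2)$ and $\kappa=\lambda_1$. Lemma~\ref{lem:noise} with $\vartheta_n=0$ gives $\xi=g(X,0)$. Proposition~\ref{prop:limit} does not require Assumption~\ref{as:noise}, and (E0) forces $p=Hu$. So every limit point satisfies \eqref{eq:FB}, that is,
\[
Y_t=(s/t)^{\delta H-I_d}Y_s+\delta\int_s^t(r/t)^{\delta H-I_d}\dd B_r,\qquad0<s<t.
\]
By Theorem~\ref{thm:tight}, the first term is $O_\PP(s^{\delta\lambda_1-1/2})$. Letting $s\downarrow0$ concludes.

\subsection{Proof of Corollary~\ref{cor:max}}

For $u\in U$ and $v\in V$,
\[
F_r(u+v)=\max_i\big(\sqrt r\ip{s_i}{u}+\ip{s_i}{v}+q_i(u)\big)+o(1).
\]
This tends to $\infty$ if $u\notin K$. If $u\in\Ko$, then $\ip{s_i}{u}<0$ for $i\notin I_0$. Since $F_r\ge0$, the set $I_0$ is non-empty, and $F_r(u+v)$ tends to the stated value. So $F$ is convex on $O$, and by continuity on its closed domain $K+V$.

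Quadratic growth gives $F(u+v)\ge c\|u\|^2$. If $v\in V$ and $F(v)=0$, then $\ip{s_i}{v}\le0$ for $i\in I_0$. Hence $u+\tau v\in K\subseteq U$ for $u\in\Ko$ and small $\tau>0$, which forces $v=0$. This proves Assumption~\ref{as:F}.

In the last two cases of the statement, the linear system $\ip{s_i}{\nu(u)}+q_i(u)=F^0(u)$, $i\in I_0$, has a solution $(\nu(u),F^0(u))\in V\times\R$ that is quadratic in $u$. Indeed, either its rows $(s_i,-1)$ are linearly independent, or one can take $\nu=0$. Then $F(u+v)=F^0(u)+\max_{I_0}\ip{s_i}{v-\nu(u)}$. So Assumption~\ref{as:noise}(a) holds, and $b=\nabla F^0$ by Step 3 of the proof of Proposition~\ref{prop:b}.

In all cases, every $p\in\partial F(u+v)$ with $u\in\Ko$ satisfies $\|P_Up\|\le\max_i\|\nabla q_i(u)\|$. So $b$ is bounded on bounded sets, Assumption~\ref{as:bdry} holds, and Theorem~\ref{thm:main} applies.

\subsection{Proof of Corollary~\ref{cor:median}}

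Assumption~\ref{as:growth} holds because $\|g\|\le1$. For $X\ne0$, the quantity $\|\theta-X\|-\|X\|+\ip X\theta/\|X\|$ lies between $0$ and $\|\theta\|^2/(2\|X\|)$. Dominated convergence gives
\[
\Phi(\theta)=\varpi(\|\theta\|-\ip e\theta)+\Psi(\theta),\qquad\Psi(\theta)=\tfrac12\ip{\theta}{H\theta}+o(\|\theta\|^2),
\]
where $\Psi$ is convex and $H=\E[\one_{X\neq0}(\|X\|^2I_d-XX^\top)/\|X\|^3]$. Note that $\ip{e}{He}=\lambda>0$. Arguing for $\Psi$ as in the proof of Corollary~\ref{cor:smooth}, we get
\[
\ip{G(\theta)}{\theta}=\varpi(\|\theta\|-\ip e\theta)+\ip{\theta}{H\theta}+o(\|\theta\|^2).
\]
The ratio of this quantity to $\|\theta\|^2$ stays bounded only if $\theta/\|\theta\|\to e$. Hence $\kappa=\lambda$.

Take $U=\R e$, $E_1=e^\perp$, $\alpha_1=3/4$ and $V=\{0\}$. For $u\in\R$ and $y\in E_1$,
\[
F_r(ue+y)=\varpi\sqrt r\Big(\sqrt{u^2+\|y\|^2/\sqrt r}-u\Big)+\frac{\lambda u^2}{2}+o(1).
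\]
So Assumption~\ref{as:F} holds with $K=\R_+e$ and
\[
F(ue+y)=\frac{\lambda u^2}{2}+\frac{\varpi\|y\|^2}{2u}\quad\text{for }u>0,
\]
$F(0)=0$, and $F=\infty$ elsewhere. Lemma~\ref{lem:noise} with $\vartheta_n=e/n$ gives $\xi=\one_{X=0}\,e-\one_{X\ne0}X/\|X\|$. This is a unit vector, so $\Gamma_0=\gamma$ and $\Tr\Gamma_1=1-\gamma$. The condition on the support of $X$ makes $\Gamma_1$ positive definite, and Assumption~\ref{as:noise}(a) holds.

In an equilibrium at $ue$ we have $P_1p=\varpi y/u$. By (E1) and Lemma~\ref{lem:fp}, $y$ is centered Gaussian with covariance $\delta u\Gamma_1/(2\varpi)$. Therefore
\[
\ip{b(ue)}{e}=\lambda u-\frac{\varpi\,\E\|y\|^2}{2u^2}=\lambda u-\frac{\delta(1-\gamma)}{4u}.
\]
This function is increasing, so Assumption~\ref{as:bdry} holds and Theorem~\ref{thm:main} applies.

The reflection acts only when $Y=0$. By It\^o's formula, $S_s=e^{-s}\|Y_{e^s}\|^2$ thus satisfies
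\[
\dd S_s=\Big(\frac{\delta^2(1+\gamma)}{2}-(2\delta\lambda-1)S_s\Big)\dd s+2\delta\sqrt{\gamma S_s}\,\dd\beta_s
\]
for a standard Brownian motion $\beta$. This is a Cox--Ingersoll--Ross process. Its unique invariant law is the Gamma law with shape $(1+\gamma)/(4\gamma)$ and scale $2\delta^2\gamma/(2\delta\lambda-1)$. By Remark~\ref{rem:stat}, the law of $S_s$ does not depend on $s$, so it is this Gamma law.

\subsection{Proof of Proposition~\ref{prop:example}}

The function $\Phi$ is the maximum of $v+u^2/2$, $-v+u^2/2$ and $3u^2/2$. Also $\ip{G(\theta)}{\theta}\ge u^2+\max(|v|,u^2)$, so $\kappa\ge1$. Corollary~\ref{cor:max} applies with $K=U=\R\times\{0\}$, $F=\Phi$, and $\zeta$ the second coordinate of $X$.

Consider an equilibrium at $u$, and let $q(u)=\PP(|v|>u^2)$. By (E3), $v$ has a density, and
\begin{equation}\label{eq:chain}
v\overset{d}{=}v-\operatorname{sign}(v)\one_{\{|v|>u^2\}}-\zeta,\qquad b(u)=(3-2q(u))\,u,
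\end{equation}
for almost every $u$. By Remark~\ref{rem:stat} and It\^o's formula, the law of $Y_1$ solves the stationary equation of a diffusion with drift $u/2-b(u)$ and unit variance. By Lemma~\ref{lem:fp}, its density is proportional to $\exp(u^2/2-2\int_0^ub)$. In particular, this law determines $b$ almost everywhere, and it is Gaussian only if $b$ is affine.

By \eqref{eq:chain}, the density of $v$ is bounded by the supremum of the density of $\zeta$. So $q(u)\to1$ as $u\to0$. By (E2), $u^2q(u)\le\E[|v|\one_{\{|v|>u^2\}}]\le\eta$, so $q(u)\to0$ as $|u|\to\infty$. Thus $b(u)/u$ tends to $1$ at zero and to $3$ at infinity, and the limit is not Gaussian.

Now let $1\le u^2\le2$. The variable $|v|$ is integrable by (E2). Taking absolute values in \eqref{eq:chain} gives $\E|v|\le\E|v|-q(u)+\E|\zeta|$, that is, $q(u)\le\E|\zeta|$. If $\zeta$ is standard Gaussian, \eqref{eq:chain} gives
\[
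q(u)\ge\inf_{a\in\R}\PP(|a-\zeta|>2)=\PP(|\zeta|>2)>0.04 .
\]
On the other hand, the mixture $(1-\eps)\mathcal N(0,\eps/(1-\eps))+\eps\mathcal N(0,(1-\eps)/\eps)$ has variance $1$, a bounded positive density, and first absolute moment at most $2\sqrt\eps$. For $\eps=10^{-4}$ it gives $q(u)\le0.02$. The two drifts differ on a set of positive measure, so the two limit laws differ.

\end{document}
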